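\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}

\title{\LARGE \bf Signs of the Minors of Inverse Doubly-Nonnegative Matrices: P\'olya's Problem under Positive Definiteness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The graph of an invertible doubly-nonnegative matrix sometimes fixes the sign of a minor of the inverse. We show that whether it does can be decided in deterministic polynomial time, with the order of the minor part of the input. The same is true for symmetric positive definite matrices with any prescribed sign pattern. One can also decide in polynomial time whether the pattern forces a given submatrix of the inverse to be totally nonnegative, describe all the ways of signing a graph so that it does, and decide sign solvability of square subsystems. P\'olya's permanent problem and the two disjoint paths problem are special cases. The exponent in the deterministic running time is very large; a randomized version of the basic test uses $O(n^4)$ field operations for matrices of order $n$.
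\end{abstract}

\noindent {\bf Keywords and Subject Classifications:} sign pattern matrices (15B35), positive matrices and their generalizations (15B48), determinants (15A15), graphs and linear algebra (05C50), graph algorithms (05C85)

\section{Introduction and Problem Formulation}

Qualitative matrix theory asks what can be deduced about a matrix from the signs of its entries \cite{BS}. Its central decision problem is whether a sign pattern fixes the sign of a determinant. This problem governs the sign solvability of square linear systems, and is equivalent to P\'olya's problem of turning a permanent into a determinant by changing signs \cite{VY}. It was solved in polynomial time by Robertson, Seymour and Thomas \cite{RST} and by McCuaig \cite{McC}. In that theory, the magnitudes of the entries vary independently. Covariance matrices, Gramians and conductance matrices, however, are known in advance to be symmetric and positive definite, and this knowledge fixes many signs that the pattern alone leaves open.

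Roy and Xue \cite{RX}, whose work is related to that of Fiedler \cite{Fie}, studied this effect for doubly-nonnegative matrices, i.e.\ those that are symmetric, positive semidefinite and entrywise nonnegative. They showed that a tree determines the sign of every entry of the inverse. They asked what happens for other graphs, and pointed out that the sign-solvability literature does not cover their setting. Shaked-Monderer \cite{SM} proved that a connected graph determines the signs of all entries of the inverse exactly when it is bipartite.

Entries are minors of order one, and a theory of sign solvability needs minors of every order. For instance, if $A{\bf x}={\bf u}$ describes a network, the minor of $A^{-1}$ on rows $I$ and columns $J$ tells whether inputs at $J$ can set the states at $I$ arbitrarily. Planarity is a well-known sufficient condition for such minors of a resistor network to have a fixed sign \cite{CIM,Fom}. A minor of any \emph{fixed} order can be handled by combining Theorem \ref{th:link} below with the algorithm for disjoint paths of prescribed parities \cite{KRW}. We know of no earlier polynomial-time test for minors of arbitrary order, even a randomized one. Here, a deterministic test is given.

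Let $\Gamma=(V,E)$ be a simple graph on $V=\{1,\ldots,n\}$, and let $\sigma:E\to\{1,-1\}$ be a {\em signing} of it. We write $\cA(\Gamma,\sigma)$ for the set of real symmetric positive definite matrices $A=[a_{uv}]$ such that $a_{uv}$ has sign $\sigma_{uv}$ when $uv\in E$, and all other off-diagonal entries are zero. For $\sigma\equiv 1$ these are the invertible doubly-nonnegative matrices with graph $\Gamma$. For $\sigma\equiv-1$ they are the nonsingular symmetric $M$-matrices with graph $\Gamma$.

Let $I$ and $J$ be ordered lists of vertices. Each has no repetitions, but the two may overlap. The submatrix of $A^{-1}$ with rows $I$ and columns $J$, in the listed orders, is denoted $A^{-1}[I,J]$. A matrix is {\em totally nonnegative} if all of its minors are nonnegative.

A {\em $k$-linkage} from $I$ to $J$ is a set $P$ of $k\ge1$ vertex-disjoint paths in $\Gamma$, each directed from a vertex of $I$ to a vertex of $J$. A path may consist of one vertex. The vertex and edge sets of $P$ are written $V(P)$ and $E(P)$. Number the $k$ initial vertices in the order of $I$, and the $k$ final vertices in the order of $J$. The paths then define a permutation $\pi_P$ of $\{1,\ldots,k\}$, and the {\em sign} of the linkage is
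\[
\varepsilon(P)=\sgn(\pi_P)\prod_{e\in E(P)}(-\sigma_e).
\]

We address an analysis question and a design question. 1) Given $\Gamma$, $\sigma$, $I$, $J$ and $k$, can a $k\times k$ minor of $A^{-1}[I,J]$ be negative, or be positive, for some $A\in\cA(\Gamma,\sigma)$? 2) Given only $\Gamma$, $I$, $J$ and $k$, which signings force all these minors to be nonnegative? The second question is the positive definite form of P\'olya's problem. The two are answered in Theorems \ref{th:main} and \ref{th:polya}.

\section{Results}

The first theorem translates the questions into graph-theoretic terms. It rests on a classical path expansion of minors (see e.g.\ \cite{MOVW,CIM}). We derive the expansion in a form that will be used again.

\begin{theorem}\label{th:link}
Let $|I|=|J|=k$, and consider $\det A^{-1}[I,J]$ as $A$ ranges over $\cA(\Gamma,\sigma)$.
\begin{enumerate}
\item If there is no $k$-linkage from $I$ to $J$, the minor is always zero.
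\item If such linkages exist and all have the same sign, the minor is always nonzero and has that sign.
\item If linkages of both signs exist, the minor takes positive, negative and zero values.
\end{enumerate}
Given a linkage $P$, a rational $A\in\cA(\Gamma,\sigma)$ whose minor has sign $\varepsilon(P)$ can be written down in polynomial time.
\end{theorem}

\begin{proof}
For the moment, allow $I$ and $J$ to be longer than $k$. Let $H=\{n+1,\ldots,n+k\}$. Call a permutation $\phi$ of $V\cup H$ {\em admissible} if $\phi(H)\subseteq I$, $\phi^{-1}(H)\subseteq J$, and $u$ is adjacent to $\phi(u)$ whenever these are distinct elements of $V$. Deleting $H$ from the cycles of $\phi$ that meet $H$ leaves a $k$-linkage $P$. The other cycles form a permutation $\psi$ of $V\setminus V(P)$.

Let $\lambda(\phi)$ count the pairs $h<h'$ in $H$ for which $\phi(h)$ follows $\phi(h')$ in $I$. Let $\mu(\phi)$ count those for which $\phi^{-1}(h)$ follows $\phi^{-1}(h')$ in $J$. The first-return permutation of $\phi$ on $H$ has sign $(-1)^{\lambda(\phi)+\mu(\phi)}\sgn(\pi_P)$. Inserting a vertex into a cycle reverses the sign of a permutation, and $|V(P)|=k+|E(P)|$. Hence
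\begin{equation}\label{eq:sign}
\sgn(\phi)=(-1)^{k+\lambda(\phi)+\mu(\phi)+|E(P)|}\,\sgn(\pi_P)\,\sgn(\psi).
\end{equation}

Now let $|I|=|J|=k$. Let $B_I$ and $B_J$ have as columns the standard unit vectors listed by $I$ and $J$. By the Schur complement formula,
\begin{equation}\label{eq:border}
\det\begin{bmatrix}A&B_J\\ B_I^T&0\end{bmatrix}=(-1)^k\det A\,\det A^{-1}[I,J].
\end{equation}
The nonzero terms of this determinant come from the admissible permutations with $\lambda=\mu=0$. Grouping them by $P$ and applying (\ref{eq:sign}) gives
\begin{equation}\label{eq:expand}
\det A\,\det A^{-1}[I,J]=\sum_P\varepsilon(P)\Big(\prod_{e\in E(P)}|a_e|\Big)\det A[V\setminus V(P)].
\end{equation}
The last factor is a principal minor of $A$ (equal to $1$ if empty), so it is positive. This proves statements 1 and 2.

Fix a linkage $P$. Each of its paths contains exactly one vertex of $I$ and exactly one of $J$, and the paths cover $I\cup J$. Thus no other linkage has all its edges in $E(P)$. Let $A_\eta$ have unit diagonal, entries $\sigma_e/4$ on the edges of $P$, and entries $\eta\sigma_e$ on the other edges. At $\eta=0$, the right side of (\ref{eq:expand}) is $\varepsilon(P)4^{-|E(P)|}$. For $0<\eta\le 1$, the determinant (\ref{eq:border}) differs from its value at $\eta=0$ by at most $(2n)!\,\eta$. So for $\eta=4^{-n}/(2n)!$ the minor has sign $\varepsilon(P)$. This $A_\eta$ is strictly diagonally dominant, and hence lies in $\cA(\Gamma,\sigma)$. Finally, $\cA(\Gamma,\sigma)$ is convex, so a minor that takes both signs also takes the value zero.
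\end{proof}

As an example, let $\Gamma$ be the cycle $1,2,3,4$ and let $\sigma\equiv1$. This graph is bipartite, so it determines the sign of each entry of $A^{-1}$. For $I=(1,2)$ and $J=(4,3)$ there is a single linkage, and the minor is always positive. For $I=(1,3)$ and $J=(2,4)$, the linkages $\{12,34\}$ and $\{14,32\}$ have opposite signs, so the sign of this minor is not determined.

{\em Remark 1:} For doubly-nonnegative matrices, $\Gamma$ determines the signs of \emph{all} minors of the inverse if and only if it is a forest. Thus the tree hypothesis of \cite{RX} is exact for minors. Indeed, when $|I|=|J|=k$, the edge set of a $k$-linkage has odd degree precisely at the vertices lying in exactly one of $I$ and $J$, and a forest has at most one such edge set. Conversely, an odd cycle gives two $1$-linkages with the same ends and opposite signs. An even cycle $v_1v_2\cdots v_l$ gives two $2$-linkages of opposite signs from $(v_1,v_3)$ to $(v_2,v_4)$. \newline

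Theorem \ref{th:link} is not yet an efficient test, since there may be exponentially many linkages. Two special cases indicate the difficulty.
\begin{itemize}
\item Let $\Gamma$ be bipartite with sides $I$ and $J$ of size $k$. The $k$-linkages are the perfect matchings. Statement 2 then says that the $I\times J$ block of the pattern is sign-nonsingular, which is the property treated in \cite{RST,McC}.
\item Let $\sigma\equiv-1$, $I=(s_1,s_2)$ and $J=(t_1,t_2)$. A positive $2$-linkage is a pair of disjoint paths joining $s_1$ to $t_1$ and $s_2$ to $t_2$. This is the two disjoint paths problem \cite{Sey,Shi,Tho}.
\end{itemize}
Both cases already occur for doubly-nonnegative matrices, because replacing a negative edge by a path of two positive edges preserves the linkages and their signs. The main result covers the general case.

\begin{theorem}\label{th:main}
There is a deterministic polynomial-time algorithm which, given $\Gamma$, $\sigma$, $I$, $J$ and $k$, decides whether some $k\times k$ minor of $A^{-1}[I,J]$ is negative for some $A\in\cA(\Gamma,\sigma)$. If so, it returns such a minor and a rational such $A$. The same holds with ``positive'' in place of ``negative''. In particular, each of the following can be decided in polynomial time:
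\begin{enumerate}
\item whether a given minor of $A^{-1}$ has the same sign for all $A\in\cA(\Gamma,\sigma)$;
\item whether a given square submatrix of $A^{-1}$ is nonsingular for all $A\in\cA(\Gamma,\sigma)$;
\item whether $A^{-1}[I,J]$ is totally nonnegative for all $A\in\cA(\Gamma,\sigma)$.
\end{enumerate}
\end{theorem}

The proof turns the absence of negative linkages into an identity of degree four, in characteristic two, for the entries of a symbolic matrix and its inverse. The identity is checked with the following lemma, which is proved in the Appendix.

\begin{lemma}\label{lem:test}
Let $M(x)=M_0+x_1M_1+\cdots+x_rM_r$, where the $M_e$ are $N\times N$ matrices over $\mathbb F_2$ and $M_1,\ldots,M_r$ have rank at most two. Suppose that a point of $\mathbb F_2^r$ at which $M$ is invertible is given. In deterministic time polynomial in $N+r$, one can construct a finite field $F\supseteq\mathbb F_2$ and a set $\mathcal T\subseteq F^r$ of points at which $M$ is invertible, with the following property. If a polynomial over $F$ of degree at most four in the $x_e$ and the entries of $M(x)^{-1}$ vanishes on $\mathcal T$, then it is zero as a rational function of $x$.
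\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:main}]
Apply Theorem \ref{th:link} to the sublists of $I$ and $J$ of length $k$. It shows that we need only decide whether there is a $k$-linkage of a prescribed sign, and find one if there is. A maximum-flow computation finds some $k$-linkage $P_0$ or shows that none exists. We assume from now on that $P_0$ exists.

{\em Step 1: a symbolic matrix.} Define a matrix $M=[m_{uv}]$ in characteristic two, indexed by $V\cup H$, as follows. Put $m_{vv}=1$ for $v\in V$. For each edge $e=uv$, put $m_{uv}=m_{vu}=x_e$, an indeterminate. For $h\in H$, $i\in I$ and $j\in J$, let the entries $m_{hi}$ and $m_{jh}$ be further distinct indeterminates. All other entries are zero. Each indeterminate occurs at most twice, so its coefficient matrix has rank at most two. The monomial $m_\phi=\prod_u m_{u\phi(u)}$ is nonzero exactly when $\phi$ is admissible.

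Write $\sigma_e=(-1)^{s_e}$ with $s_e\in\mathbb F_2$. For admissible $\phi$, let $\mathrm{inv}(\phi)$ be its number of inversions. Let $c(\phi)$ be the number of edges $uv\in E$ with $\phi(u)=v$ and $\phi(v)=u$. Define, in $\mathbb F_2$,
\begin{equation}\label{eq:q}
q(\phi)=k+\mathrm{inv}(\phi)+\lambda(\phi)+\mu(\phi)+c(\phi)+\sum_{u\,:\,u\phi(u)\in E}s_{u\phi(u)}.
\end{equation}
Call $\phi$ {\em reduced} if its part $\psi$ has no cycle of length three or more. In that case $\sgn(\psi)=(-1)^{c(\phi)}$, and each transposition of $\psi$ contributes the same $s_e$ twice to the last sum. So (\ref{eq:sign}) gives
\begin{equation}\label{eq:qsign}
(-1)^{q(\phi)}=\varepsilon(P)\qquad\text{for reduced }\phi.
\end{equation}

{\em Step 2: cancelling the other permutations.} Suppose that $\phi$ is not reduced. Among the cycles of $\psi$ of length at least three, reverse the one containing the smallest vertex. This is a fixed-point-free involution on the non-reduced admissible permutations. It preserves $m_\phi$, because the $V\times V$ block of $M$ is symmetric. It also preserves the parity of every summand in (\ref{eq:q}). Hence non-reduced permutations cancel in pairs from $\det M=\sum_\phi m_\phi$ and from
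\[
f_-=\sum_\phi q(\phi)\,m_\phi,\qquad f_+=\sum_\phi(q(\phi)+1)\,m_\phi=f_-+\det M .
\]

There is no cancellation among reduced permutations, since such a $\phi$ can be recovered from $m_\phi$. The indeterminates in the rows and columns $H$ give $\phi$ and $\phi^{-1}$ on $H$, and hence the initial and final vertices of $P$. The edge indeterminates with exponent one give $E(P)$, and those with exponent two give $\psi$. Moreover, every $k$-linkage arises from a reduced $\phi$ in which $\psi$ is the identity. By (\ref{eq:qsign}), a negative $k$-linkage exists if and only if $f_-\ne0$, and a positive one exists if and only if $f_+\neq0$.

Choose $\phi_0$ with linkage $P_0$ and with $\psi$ the identity. Set the indeterminates in $m_{\phi_0}$ to one and the others to zero. A reduced $\phi$ whose monomial survives agrees with $\phi_0$ on $H$, as does its inverse, and it uses only edges of $P_0$. It therefore equals $\phi_0$. So $\det M=1$ at this point, and Lemma \ref{lem:test} applies to $M$.

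{\em Step 3: an identity of degree four.} Let $M^{-1}=[y_{uv}]$. In characteristic two, the cofactor formula and Jacobi's identity for complementary minors give, for $u\ne u'$ and $v\ne v'$,
\begin{align*}
\sum_{\phi(u)=v}m_\phi&=\det M\cdot m_{uv}\,y_{vu},\\
\sum_{\phi(u)=v,\ \phi(u')=v'}m_\phi&=\det M\cdot m_{uv}\,m_{u'v'}\,(y_{vu}y_{v'u'}+y_{vu'}y_{v'u}).
\end{align*}
Each of $\mathrm{inv}$, $\lambda$, $\mu$ and $c$ is a sum of $O(n^4)$ indicator functions of events ``$\phi(u)=v$ and $\phi(u')=v'$''. The last sum in (\ref{eq:q}) is a linear combination of indicator functions of events ``$\phi(u)=v$''. Therefore
\begin{equation}\label{eq:g}
g_\sigma:=\frac{f_-}{\det M}=g_0+\sum_{e=uv\in E}s_e\,x_e\,(y_{uv}+y_{vu}),
\end{equation}
where $g_0$ does not depend on $\sigma$. It is an explicit polynomial of degree at most four, with $O(n^4)$ terms, in the indeterminates and the $y_{uv}$.

Evaluate $g_\sigma$ on the set $\mathcal T$ of Lemma \ref{lem:test}. There is no negative $k$-linkage exactly when all the values are $0$. Since $f_+/\det M=g_\sigma+1$, there is no positive one exactly when all the values are $1$.

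{\em Step 4: a witness.} Suppose that a $k$-linkage of the required sign exists. Go through the edges of $\Gamma$ and the entries of $I$ and $J$ in turn. Delete each one if such a linkage still exists without it. What remains is precisely the edge set and the two lists of ends of one such linkage. Theorem \ref{th:link}, applied in the original graph, turns this linkage into a matrix.

Statements 1 and 2 follow from the three cases of Theorem \ref{th:link}. Statement 3 follows by running the test for each $k$.
\end{proof}

The signing enters (\ref{eq:g}) linearly, and this settles the design question. We continue to identify $\sigma$ with the vector $s\in\mathbb F_2^E$.

\begin{theorem}\label{th:polya}
Given $\Gamma$, $I$, $J$ and $k$, one can compute in deterministic polynomial time a system of linear equations over $\mathbb F_2$ whose solutions are exactly the signings $\sigma$ such that all $k\times k$ minors of $A^{-1}[I,J]$ are nonnegative for all $A\in\cA(\Gamma,\sigma)$. The same holds for nonpositivity of these minors, and for total nonnegativity of $A^{-1}[I,J]$. Thus a signing with any one of these properties can be found, or shown not to exist, in polynomial time, even if some edge signs are prescribed.
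\end{theorem}

\begin{proof}
If there is no $k$-linkage, the minors vanish and no equations are needed. Otherwise, note that $M$ and $\mathcal T$ do not depend on $\sigma$. The required signings are those with $g_\sigma(a)=0$ for all $a\in\mathcal T$. By (\ref{eq:g}), each of these conditions is a linear equation in $s$ with coefficients in $F$. Expanding in a basis of $F$ over $\mathbb F_2$ gives the system. For nonpositivity, use $g_\sigma(a)=1$. For total nonnegativity, combine the systems for all $k$. A prescribed edge sign is one more equation.
\end{proof}

When $\Gamma$ is bipartite with sides $I$ and $J$ of size $k$, Theorem \ref{th:polya} solves P\'olya's original problem.

We now return to the connection with sign solvability that was raised in \cite{RX}. Let $G(A)$ be the square submatrix of $A$, or of $A^{-1}$, on prescribed rows and columns. Let ${\bf c}$ range over the vectors with a prescribed $\{+,-,0\}$ pattern. Call the system $G(A){\bf w}={\bf c}$ {\em sign solvable over} $\cA(\Gamma,\sigma)$ if it has a unique solution for all such ${\bf c}$ and all $A\in\cA(\Gamma,\sigma)$, and the $\{+,-,0\}$ pattern of the solution is always the same.

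\begin{corollary}
Sign solvability of such a square system over $\cA(\Gamma,\sigma)$ can be decided in deterministic polynomial time.
\end{corollary}

\begin{proof}
By Jacobi's identity, a minor of $A$ is, up to a known sign, $\det A$ times a minor of $A^{-1}$. So each minor of $G(A)$ is always zero, has a constant nonzero sign, or takes all three signs. Theorem \ref{th:main} tells which. Unique solvability holds exactly when $\det G(A)$ has a constant nonzero sign. In that case, Cramer's rule writes $w_j$ as a sum over $i$ of terms $c_i\gamma_{ij}(A)/\det G(A)$, where the $\gamma_{ij}$ are cofactors.

Suppose that some term can be positive and that some term, possibly the same one, can be negative. Making the corresponding $|c_i|$ large shows that $w_j$ takes both signs. Otherwise, the terms that are not identically zero have one common nonzero sign, and the sign of $w_j$ is constant.
\end{proof}

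{\em Remark 2:} Symmetry is what cancels the long cycles in Step 2, and it cannot be dropped unless $\mathrm{P}=\mathrm{NP}$. Consider the nonnegative matrices with positive principal minors and a prescribed directed graph. The proof of Theorem \ref{th:link} applies with directed paths. If the arc $s\to t$ is present, the sign of the $(s,t)$ entry of the inverse is therefore undetermined exactly when there is a directed path of even length from $s$ to $t$. Deciding this is NP-complete \cite{LP}. So without symmetry, the problem is hard even for a single entry.

{\em Remark 3:} Theorems \ref{th:link} and \ref{th:main} with $\sigma\equiv1$ also hold for the invertible completely positive matrices with graph $\Gamma$. These are doubly nonnegative, and the witnesses $A_\eta$ are completely positive because they are symmetric, nonnegative and diagonally dominant \cite{Kay}.

{\em Remark 4:} The exponent in Lemma \ref{lem:test} comes from Ramsey's theorem and is enormous. No improvement in running time is claimed for the classical special cases. For computation, one can instead evaluate $g_\sigma$ at a random point over a finite field $F$ of characteristic two, using $O(n^4)$ field operations. The polynomials $f_\pm\det M$ have degree at most $4n$. So if a linkage of a given sign exists, the Schwartz--Zippel lemma shows that it is detected with probability at least $1-4n/|F|$, and there are no false detections.

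Characteristic two has been used before to separate the odd and even terms of a determinant, in randomized algorithms for two disjoint paths and for even cycles \cite{BH,BHK}. A randomized identity test for Pfaffian orientations is given in \cite{PS}. Cancellation by reversing cycles appears in \cite{Bj}.

\section*{Appendix: Proof of Lemma \ref{lem:test}}

We find a point $b$ at which certain ranks cannot be increased by changing a bounded number of coordinates. We then show that a nonzero function of the kind in Lemma \ref{lem:test} is nonzero at a point differing from $b$ in a bounded number of coordinates.

Several ingredients have precedents. Local improvement of ranks was used for matrix completion by Geelen \cite{Gee}. Lemma \ref{lem:count} is a counting argument of Nechiporuk type; compare \cite{HJ}. Lemma \ref{lem:chain} is a variant of the well-ordering of dimension polynomials in differential algebra \cite{Sit}. The closest published test that we know decides equality of two symbolic determinants with rank-one coefficients \cite{CGGR}, and does not cover (\ref{eq:g}).

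\medskip
{\em Notation.} Let $F$ be a finite field of characteristic two, to be chosen at the end. For $D\ge1$, let $\cP_D$ be the space of rational functions that are polynomials over $F$ of degree at most $D$ in the $x_e$ and the entries of $M(x)^{-1}$. A point with coordinates in an extension of $F$ is {\em regular} if $M$ is invertible there.

The letters $S,U,W,X$ denote subsets of $\{1,\ldots,r\}$. For a regular $b\in F^r$, let $b^W$ be the point whose coordinate $e$ is the indeterminate $x_e$ for $e\in W$, and is $b_e$ otherwise. It is regular, since it specializes to $b$.

Write $M_e=L_eR_e$, with $L_e$ of size $N\times2$ and $R_e$ of size $2\times N$. For $|X|=m$, place the $L_e$ with $e\in X$ side by side to form $L_X$, and stack the $R_e$ to form $R_X$. Put
\[
K_X(x)=R_XM(x)^{-1}L_X .
\]
This is a $2m\times2m$ matrix with entries in $\cP_1$.

Let $a$ be a regular point over a field $F'\supseteq F$. Let $z$ have new indeterminates $z_e$ in the coordinates $e\in X$, and zeros elsewhere. Let $Z$ be the diagonal matrix listing each $z_e$ twice, so that $M(a+z)=M(a)+L_XZR_X$. Put $K=K_X(a)$, $\Delta=\det(\Id+ZK)$ and $Q=(\Id+ZK)^{-1}Z$. The Woodbury formula gives
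\begin{align}
M(a+z)^{-1}&=M(a)^{-1}-M(a)^{-1}L_XQR_XM(a)^{-1},\label{eq:wood}\\
K_X(a+z)&=K(\Id+ZK)^{-1},\qquad K=K_X(a+z)\big(\Id-ZK_X(a+z)\big)^{-1}.\label{eq:birat}
\end{align}

Let $\mathcal V$ be the $F'$-span of the functions $h(a+z)$ with $h\in\cP_D$. Since $M(a)$ is invertible, (\ref{eq:wood}) shows that $\mathcal V$ is spanned by the products of $D$ factors, each equal to $1$, to some $z_e$, or to an entry of $L_XQR_X$. As $Q$ has $4m^2$ entries,
\[
\dim\mathcal V\le\nu(m,D):=(1+m+4m^2)^D .
\]
Multiplying each of these products by $\Delta^D$ gives a polynomial in $z$ of degree at most $(2m+1)D$. Let $\Phi_{X,D}(K)$ be the matrix whose rows are the coefficient vectors of these polynomials. Its entries are polynomials over $\mathbb F_2$ of degree at most $2mD$ in the entries of $K$. It depends on $a$ only through $K$.

Let $\alpha_{X,D}(a)$ be the rank of $\Phi_{X,D}(K_X(a))$, which equals $\dim\mathcal V$. Let $\beta_{X,D}(a)$ be the rank after deleting the columns of the monomials divisible by $\prod_{e\in X}z_e$. Say that $X$ is {\em $D$-deficient at $a$} if $\beta_{X,D}(a)<\alpha_{X,D}(a)$. Since $\Delta$ has constant term $1$, this holds exactly when some nonzero member of $\mathcal V$ vanishes on each of the hyperplanes $z_e=0$, $e\in X$. Specialization cannot increase a rank, so both ranks are at least as large at $b^W$ as at $b$.

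Let $m(D)$ be the least positive integer such that $2^m>\nu(m,D)$ for all $m\ge m(D)$. It is nondecreasing in $D$.

\begin{lemma}\label{lem:count}
If $b\in F^r$ is regular and $|X|\ge m(D)$, then $X$ is not $D$-deficient at $b^X$.
\end{lemma}

\begin{proof}
Let $m=|X|$. The functions $h(b^X)$ with $h\in\cP_D$ form an $F$-space of dimension $d=\alpha_{X,D}(b)\le\nu(m,D)$. Let $w_1,\ldots,w_d$ be a basis. Suppose that $X$ is $D$-deficient at $b^X$. Write $u$ for the $X$-coordinates of $b^X$, and put $v=u+z$. After clearing denominators, deficiency gives polynomials $c_1,\ldots,c_d$ such that
\[
G(u,v)=\sum_{j=1}^d c_j(u)\,w_j(v)
\]
is nonzero, but vanishes on $v_e=u_e$ for each $e\in X$.

Take $2m$ independent indeterminates $u_e^0,u_e^1$. For $\xi\in\{0,1\}^X$, put $u^\xi=(u_e^{\xi_e})_{e\in X}$. Then $G(u^\xi,u^\zeta)$ is zero if $\xi$ and $\zeta$ agree in some coordinate, and is nonzero if they are complementary. The matrix of these values thus has rank $2^m$. The formula for $G$ shows that its rank is at most $d<2^m$, a contradiction.
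\end{proof}

The next lemma is combinatorial. A {\em position} is a triple of integers $(i,j,s)$ with $1\le i\le j$ and $1\le s\le8$. Write $(i,j,s)\preceq(i',j',s)$ if some strictly increasing map $\theta$ of the positive integers into themselves has $\theta(i)=i'$ and $\theta(j)=j'$. Equivalently, either $i=j\le i'=j'$, or $i\le i'$ and $0<j-i\le j'-i'$. The positions thus form a disjoint union of finitely many copies of the posets $\mathbb N$ and $\mathbb N^2$. For a set $B$ of positions, let $|B|_m$ count its members with $j\le m$.

\begin{lemma}\label{lem:chain}
For every sequence $m_0,m_1,\ldots$ of positive integers, there is a $T$ such that no downward closed sets $B_0,\ldots,B_T$ of positions satisfy, for all $0\le t<T$,
\begin{equation}\label{eq:chain}
|B_{t+1}|_m\le|B_t|_m\ \text{ for every } m,\qquad |B_{t+1}|_{m_t}<|B_t|_{m_t}.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that such sets exist for every $T$. By a diagonal argument, pass to a subsequence of the values of $T$ along which membership of each position in each $B_t$ is eventually constant. Each inequality in (\ref{eq:chain}) involves finitely many positions. So the limits are downward closed sets $B_0,B_1,\ldots$ that satisfy (\ref{eq:chain}) for all $t$.

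In the same way, some subsequence of these sets converges position by position to a downward closed set $B$. By monotonicity, $|B|_m\le|B_t|_m$ for all $t$ and $m$. By Dickson's lemma, the complement of $B$ has finitely many minimal elements, and each of its elements lies above one of them. For a large $t$ in the subsequence, $B_t$ contains none of these minimal elements, so $B_t\subseteq B$. Then $|B_t|_{m_t}\le|B|_{m_t}\le|B_{t+1}|_{m_t}$, contradicting (\ref{eq:chain}).
\end{proof}

Call a regular point $b\in F^r$ {\em $C$-stable} if
\[
\alpha_{X,D}(b^S)=\alpha_{X,D}(b)\quad\text{and}\quad\beta_{X,D}(b^S)=\beta_{X,D}(b)\qquad\text{whenever }|X|,|S|,D\le C .
\]
Taking $S=X$ and applying Lemma \ref{lem:count}, we see that a $C$-stable point satisfies
\begin{equation}\label{eq:nodef}
\alpha_{X,D}(b)=\beta_{X,D}(b)\qquad\text{whenever }D\le C\text{ and }m(D)\le|X|\le C .
\end{equation}

Given $b$, call a set $U$ {\em $D$-critical} if some $h\in\cP_D$ has $h(b^U)\ne0$ but $h(b^{U\setminus\{e\}})=0$ for all $e\in U$. Such a set is also $D'$-critical for every $D'\ge D$. Substituting $x_e=b_e+z_e$ for $e\in X$ in $h(b^U)$ shows that
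\begin{equation}\label{eq:critdef}
\text{if $U$ is $D$-critical and $\emptyset\ne X\subseteq U$, then $X$ is $D$-deficient at $b^{U\setminus X}$.}
\end{equation}

\begin{lemma}\label{lem:local}
There is an absolute constant $C$ such that, at any $C$-stable point $b$, every $4$-critical set has fewer than $m(4)$ elements.
\end{lemma}

\begin{proof}
Define
\[
D_0=4,\qquad m_t=m(D_t),\qquad D_{t+1}=2m_tD_t\,\nu(m_t,D_t).
\]
Take $T$ from Lemma \ref{lem:chain}. By Ramsey's theorem, we can choose $C\ge\max(D_T,2m_T)$ so that every coloring of the $m_T$-element subsets of a $C$-element set with $2^{8(T+1)m_T^2}$ colors has a monochromatic subset of size $2m_T$. None of these constants depends on $M$ or $F$.

Let $b$ be $C$-stable. By (\ref{eq:nodef}), and by (\ref{eq:critdef}) with $X=U$, a $D$-critical set with $D\le C$ and at least $m(D)$ elements has more than $C$ elements. Suppose that $U_0$ is $4$-critical and $|U_0|\ge m_0$. Then $|U_0|>C$. For $t=0,\ldots,T-1$, let $U_{t+1}$ be minimal under inclusion among the $D_{t+1}$-critical subsets of $U_t$ with at least $m_{t+1}$ elements. Such subsets exist, since $U_t$ is one. Again $|U_{t+1}|>C$.

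{\em Step 1: transcendence degrees decrease.} For nonempty $X\subseteq U_T$, let $\delta_t(X)$ be the transcendence degree over $F$ of the field generated by the $x_e$ with $e\in X$ and the entries of $K_X(b^{U_t})$. We claim that, for $t<T$,
\begin{equation}\label{eq:drop}
\delta_{t+1}(X)\le\delta_t(X),\qquad\text{with strict inequality if }|X|=m_t .
\end{equation}

Let $F[K]$ be the polynomial ring in the entries of a square matrix of order $2|X|$. Let $\mathfrak p_t$ be the prime ideal of polynomials that vanish at $K_X(b^{U_t\setminus X})$. By (\ref{eq:birat}), the field defining $\delta_t(X)$ is also generated by the $x_e$ with $e\in X$ and the entries of $K_X(b^{U_t\setminus X})$. These entries do not involve those $x_e$. Hence
\[
\delta_t(X)=|X|+\dim F[K]/\mathfrak p_t .
\]
Specialization gives $\mathfrak p_t\subseteq\mathfrak p_{t+1}$. It remains to show that this inclusion is proper when $|X|=m_t$.

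Drop the subscripts $X,D_t$ from $\alpha$, $\beta$ and $\Phi$. By (\ref{eq:nodef}), we may put $\rho=\alpha(b)=\beta(b)$. By (\ref{eq:critdef}),
\[
\nu(m_t,D_t)\ge\alpha(b^{U_t\setminus X})>\beta(b^{U_t\setminus X})\ge\rho .
\]
So some minor $p\in F[K]$ of $\Phi$, of order $\rho+1\le\nu(m_t,D_t)$, lies outside $\mathfrak p_t$. Its degree is at most $D_{t+1}$, so the function $h(x)=p(K_X(x))$ belongs to $\cP_{D_{t+1}}$.

Suppose that $h(b^{U_{t+1}\setminus X})\ne0$, and take a minimal $S\subseteq U_{t+1}\setminus X$ with $h(b^S)\ne0$. Then $S$ is a $D_{t+1}$-critical proper subset of $U_{t+1}$. The minimality of $U_{t+1}$ gives $|S|<m_{t+1}\le C$. But $h(b^S)\neq0$ implies $\alpha(b^S)>\rho=\alpha(b)$, which contradicts stability. Thus $p\in\mathfrak p_{t+1}$, and (\ref{eq:drop}) is proved.

{\em Step 2: passing to downward closed sets.} For $e<f$ in $U_T$, let $\Lambda_t(e,f)$ list, in a fixed order, the eight entries of $R_eM(b^{U_t})^{-1}L_f$ and $R_fM(b^{U_t})^{-1}L_e$. Let $\Lambda_t(e,e)$ list $x_e$, the four entries of $R_eM(b^{U_t})^{-1}L_e$, and three zeros.

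Given $e_1<\cdots<e_{m_T}$ in $U_T$, attach the $s$th item of $\Lambda_t(e_i,e_j)$ to each position $(i,j,s)$ with $j\le m_T$. Read the positions in lexicographic order of $(j,i,s)$. Let $B_t$ consist of the positions whose item is transcendental over the field generated by $F$ and all earlier items. Then
\begin{equation}\label{eq:basis}
|B_t|_m=\delta_t(\{e_1,\ldots,e_m\})\quad\text{for }1\le m\le m_T,
\end{equation}
and $|B_t|_m=|B_t|_{m_T}$ for larger $m$.

Color each $m_T$-element subset of $U_T$ by its tuple $(B_0,\ldots,B_T)$. By the choice of $C$, there is a monochromatic set $e_1<\cdots<e_{2m_T}$. From now on, let $(B_0,\ldots,B_T)$ be its color.

We check that each $B_t$ is downward closed. Let $(i',j',s)\in B_t$, and let $(i,j,s)\preceq(i',j',s)$ by means of $\theta$. Extend $e_{\theta(1)},\ldots,e_{\theta(j)}$ to an increasing sequence of length $m_T$, using elements of the monochromatic set beyond $e_{m_T}$. The item at $(i,j,s)$ for this sequence is the item at $(i',j',s)$ for $e_1,\ldots,e_{m_T}$. Its predecessors for the former sequence are among its predecessors for the latter, so it is transcendental over them. Both sequences have the same color, and hence $(i,j,s)\in B_t$.

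By (\ref{eq:drop}) and (\ref{eq:basis}), the sets $B_0,\ldots,B_T$ satisfy (\ref{eq:chain}). This contradicts the choice of $T$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:test}]
Fix $C$ as in Lemma \ref{lem:local}. For a regular point $a$, put
\[
\Psi(a)=\sum_{|X|\le C}\ \sum_{D=1}^{C}\big(\alpha_{X,D}(a)+\beta_{X,D}(a)\big).
\]
This integer is bounded by a polynomial in $r$. For $a\in F^r$, it can be computed with polynomially many field operations.

Consider a regular $b\in F^r$ and a set $S$ with $|S|\le C$. For each rank in $\Psi(b^S)$, choose a nonzero minor of that order. Multiply these minors together, clear denominators with a power of $\det M(b^S)$, and multiply once more by $\det M(b^S)$. The result is a nonzero polynomial in the $x_e$ with $e\in S$. Its degree is at most some $d$, which is polynomial in $N+r$ and independent of $F$, $b$ and $S$.

Take $F$ to be the smallest field of characteristic two with more than $\max(d,5N+4)$ elements. It has polynomial size, so it can be constructed by exhaustive search. The polynomial above is then nonzero somewhere on $F^S$. This gives a regular $b'\in F^r$ that agrees with $b$ outside $S$ and satisfies $\Psi(b')\ge\Psi(b^S)$.

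Now start with $b$ equal to the given regular point. While some regular $b'\in F^r$ differs from $b$ in at most $C$ coordinates and has $\Psi(b')>\Psi(b)$, replace $b$ by $b'$. There are polynomially many rounds, and polynomially many candidates in each round. At termination, the preceding paragraph gives $\Psi(b^S)\le\Psi(b)$ whenever $|S|\le C$. No rank is smaller at $b^S$ than at $b$, so $b$ is $C$-stable.

Let $\mathcal T$ consist of the regular points of $F^r$ that differ from $b$ in fewer than $m(4)$ coordinates. This set has polynomial size. Given a nonzero $h\in\cP_4$, choose a minimal $U$ with $h(b^U)\ne0$. Then $U$ is $4$-critical, so $|U|<m(4)$ by Lemma \ref{lem:local}. The function $h(b^U)(\det M(b^U))^4$ is a nonzero polynomial. Its product with $\det M(b^U)$ has degree at most $5N+4<|F|$, and so is nonzero somewhere on $F^U$. This gives a point of $\mathcal T$ at which $h$ does not vanish.
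\end{proof}

\begin{thebibliography}{99}

\bibitem{BS} R.~A. Brualdi and B.~L. Shader, {\em Matrices of Sign-Solvable Linear Systems}, Cambridge University Press, 1995.

\bibitem{VY} V.~V. Vazirani and M.~Yannakakis, Pfaffian orientations, 0--1 permanents, and even cycles in directed graphs, {\em Discrete Appl. Math.} 25 (1989).

\bibitem{RST} N.~Robertson, P.~D. Seymour and R.~Thomas, Permanents, Pfaffian orientations, and even directed circuits, {\em Ann. of Math.} 150 (1999).

\bibitem{McC} W.~McCuaig, P\'olya's permanent problem, {\em Electron. J. Combin.} 11 (2004).

\bibitem{RX} S.~Roy and M.~Xue, Sign patterns of inverse doubly-nonnegative matrices, arXiv:1903.04141 (2019).

\bibitem{Fie} M.~Fiedler, Old and new about positive definite matrices, {\em Linear Algebra Appl.} 484 (2015).

\bibitem{SM} N.~Shaked-Monderer, Sign patterns of inverse doubly nonnegative matrices and inverse completely positive matrices, {\em Linear Algebra Appl.}; see also the abstracts of MatTriad 2023.

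\bibitem{CIM} E.~B. Curtis, D.~Ingerman and J.~A. Morrow, Circular planar graphs and resistor networks, {\em Linear Algebra Appl.} 283 (1998).

\bibitem{Fom} S.~Fomin, Loop-erased walks and total positivity, {\em Trans. Amer. Math. Soc.} 353 (2001).

\bibitem{KRW} K.~Kawarabayashi, B.~Reed and P.~Wollan, The graph minor algorithm with parity conditions, {\em Proc. FOCS}, 2011.

\bibitem{MOVW} J.~S. Maybee, D.~D. Olesky, P.~van den Driessche and G.~Wiener, Matrices, digraphs, and determinants, {\em SIAM J. Matrix Anal. Appl.} 10 (1989).

\bibitem{Sey} P.~D. Seymour, Disjoint paths in graphs, {\em Discrete Math.} 29 (1980).

\bibitem{Shi} Y.~Shiloach, A polynomial solution to the undirected two paths problem, {\em J. ACM} 27 (1980).

\bibitem{Tho} C.~Thomassen, 2-linked graphs, {\em European J. Combin.} 1 (1980).

\bibitem{LP} A.~S. LaPaugh and C.~H. Papadimitriou, The even-path problem for graphs and digraphs, {\em Networks} 14 (1984).

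\bibitem{Kay} M.~Kaykobad, On nonnegative factorization of matrices, {\em Linear Algebra Appl.} 96 (1987).

\bibitem{BH} A.~Bj\"orklund and T.~Husfeldt, Shortest two disjoint paths in polynomial time, {\em SIAM J. Comput.} 48 (2019).

\bibitem{BHK} A.~Bj\"orklund, T.~Husfeldt and P.~Kaski, The shortest even cycle problem is tractable, arXiv:2111.02992 (2021).

\bibitem{PS} P.~Pant and R.~Singh, Pfaffian recognition is in coRP, arXiv:2610.29817 (2026).

\bibitem{Bj} A.~Bj\"orklund, Determinant sums for undirected Hamiltonicity, {\em SIAM J. Comput.} 43 (2014).

\bibitem{Gee} J.~F. Geelen, Maximum rank matrix completion, {\em Linear Algebra Appl.} 288 (1999).

\bibitem{HJ} P.~Hrube\v{s} and P.~S. Joglekar, On read-$k$ projections of the determinant, {\em Proc. STACS}, 2025.

\bibitem{Sit} W.~Y. Sit, Well-ordering of certain numerical polynomials, {\em Trans. Amer. Math. Soc.} 212 (1975).

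\bibitem{CGGR} A.~Chatterjee, S.~Ghosh, R.~Gurjar and R.~Raj, Characterizing and testing principal minor equivalence of matrices, arXiv:2410.01961 (2024).

\end{thebibliography}

\end{document}
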